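# Dimension-free lists of decisions for convex stochastic programs with a dominance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex stochastic programs with bounded data, $J$ risk constraints and a second order stochastic dominance constraint. The probability distribution ranges over a convex set, the objective and the risk functionals are concave in it, and the program is feasible for each distribution. How many decisions must be prepared in advance so that, for every distribution, one of them meets all constraints and the worst-case optimal value up to $\varepsilon$? For outcomes concave in the decision and small $\varepsilon$, we prove that the logarithm of this number has worst-case order $\varepsilon^{-1/2}+J\log(1/\varepsilon)$. The constants in both bounds are absolute, so the numbers of variables and scenarios play no role. For lotteries over finitely many actions, the first term becomes $\varepsilon^{-1/2}\log\log(1/\varepsilon)$, and this is again sharp.

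**Keywords** Risk constraints · Second order stochastic dominance · Ambiguity · Finite adaptability · Contamination · Portfolio efficiency

## 1 Introduction

The object of this paper is the stochastic program

$$\min_{\mathbf x\in\mathcal X}F_0(\mathbf x,P)$$

subject to

$$\begin{aligned}&F_j(\mathbf x,P)\le0,\quad j=1,\dots,J,\\ &D(\eta,\mathbf x,P):=E_P(\eta-G(\mathbf x,\omega))^+-E_P(\eta-Y(\omega))^+\le0,\quad \eta\in[0,1],\end{aligned}\tag{1}$$

under the following standing assumptions:

- $\mathcal X\subset\mathbb R^N$ is compact and convex, and $P$ belongs to a nonempty convex set $\mathcal P$ of probability distributions of $\omega$;
- $F_0,\dots,F_J$ take values in $[-1,1]$, are continuous and convex in $\mathbf x$, and are concave in $P$;
- the outcome $G$ and the benchmark $Y$ take values in $[0,1]$ and are measurable in $\omega$, and $G$ is continuous and concave in $\mathbf x$;
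- the program is feasible for every $P\in\mathcal P$.

The last line of (1) says that the outcome weakly dominates the benchmark in the second order (SSD). Expectations of convex losses and their CVaR are admissible as $F_j$; see Rockafellar and Uryasev (2002). We write $\varphi(P)$ for the optimal value and $\varphi^*=\sup_{P\in\mathcal P}\varphi(P)$. Typical sets $\mathcal P$ are contamination neighborhoods of a nominal distribution and boxes around nominal scenario probabilities.

If $P$ enters only the objective, the minimax theorem supplies one decision whose cost is at most $\varphi^*$ throughout $\mathcal P$. This fails when the feasible set depends on $P$. Dupačová and Kopa (2012) studied that situation by contamination; see also Dupačová and Kopa (2014). For one constraint and an objective independent of $P$ they proved quasiconcavity of the optimal value, and they observed that the argument does not carry over to several constraints. Their global upper bound needs a decision which stays feasible under contamination. Their sufficient condition for a portfolio to stay SSD inefficient likewise rests on one dominating portfolio. A common decision is also required in the robust dominance model of Dentcheva and Ruszczyński (2010). We ask how many decisions are needed when one does not suffice.

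Preparing several decisions and choosing among them later is the *finite adaptability* of Bertsimas and Caramanis (2010). Its convergence is analyzed by Kedad-Sidhoum et al. (2023). For uncertain constraints, negative results are due to Hanasusanto et al. (2015) and El Housni and Goyal (2018), and the bounds of Kurtz (2024) for integer decisions can be exponential in the dimension of the uncertainty. In (1) there is a continuum of uncertain constraints. Discretizing $\mathcal X$ or $\mathcal P$ gives lists which are exponential in $N$ or in the number of scenarios.

In Sect. 2 we show that neither dimension matters: the worst-case size of a list with tolerance $\varepsilon$ is

$$\exp\Theta\big(\varepsilon^{-1/2}+J\log(1/\varepsilon)\big).$$

Describing a single distribution on $[0,1]$ to accuracy $\varepsilon$, in the sense of $D$, already takes order $\varepsilon^{-1/2}$ bits. Thus the dominance constraint requires no more bits about the whole of $P$, up to a constant factor. This does not follow from convexity of the constraints alone. In Sect. 3 we show that for lotteries the first term grows by a factor of exact order $\log\log(1/\varepsilon)$.

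The upper bound starts from minimax responses to Lagrange multipliers, as in Blackwell (1956). The multipliers of the dominance constraint are utility functions, as in Dentcheva and Ruszczyński (2003). We interpolate the responses and balance them by a fixed point argument of the kind used for market equilibria. The main step shows that the set of successful multipliers has large measure. As in the Alexandrov–Bakelman–Pucci estimate, we measure this set through its image, and the Jacobian turns out to be controlled by the gain from diversification. Finite sets containing approximate equilibria were studied for games by Babichenko et al. (2014). Our two sampling arguments are versions of Maurey's empirical method (Pisier 1981).

**Example 1** (Inefficiency under every distribution) Let $\boldsymbol\varrho$ be a vector of asset returns scaled to $[0,1]$, $\Lambda$ the simplex of portfolios and $\boldsymbol\tau\in\Lambda$ the tested portfolio. Take $J=0$, $G=\boldsymbol\varrho'\boldsymbol\lambda$, $Y=\boldsymbol\varrho'\boldsymbol\tau$ and $F_0=E_P(Y-G)$. Then $-\varphi(P)$ is the largest gain in mean return among portfolios dominating $\boldsymbol\tau$, an inefficiency measure used by Kuosmanen (2004). If $\varphi^*<0$, then $\boldsymbol\tau$ is SSD inefficient for every $P\in\mathcal P$. Our question is how many portfolios it takes to exhibit this gain up to $\varepsilon$.

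## 2 Bounds on the number of decisions

**Definition 1** A decision $\mathbf x\in\mathcal X$ is *$\varepsilon$-adequate* for $P$ if

$$F_0(\mathbf x,P)\le\varphi^*+\varepsilon,\qquad F_j(\mathbf x,P)\le\varepsilon\quad(1\le j\le J),\qquad D(\eta,\mathbf x,P)\le\varepsilon\quad(0\le\eta\le1).$$

An *$\varepsilon$-list* is a subset of $\mathcal X$ which contains an $\varepsilon$-adequate decision for every $P\in\mathcal P$.

By the minimization formula for CVaR, the last inequality implies $\mathrm{CVaR}_\alpha(-G)\le\mathrm{CVaR}_\alpha(-Y)+\varepsilon/(1-\alpha)$ for all $\alpha\in[0,1)$. Let $K(J,\varepsilon)$ be the supremum, over all programs (1) satisfying the standing assumptions, of the least size of an $\varepsilon$-list.

**Theorem 1** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $J\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\big(\varepsilon^{-1/2}+J\log(1/\varepsilon)\big)\le\log K(J,\varepsilon)\le C\big(\varepsilon^{-1/2}+J\log(1/\varepsilon)\big).\tag{2}$$

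*For $J=0$ the lower bound holds already within Example 1, with finitely many scenarios.*

The proof occupies Sects. 2.1–2.3. Logarithms are natural, and $C$ denotes absolute constants whose value may change.

### 2.1 Lower bound

It suffices to obtain the two terms of (2) separately.

Let $r$ be the largest even integer with $48(r+1)^2\varepsilon\le1$. Let $\Sigma$ consist of the vectors $\sigma\in\{0,1\}^r$ with $r/2$ ones. Put $\sigma_0=\sigma_{r+1}=0$ and

$$y_i(\sigma)=\frac{2i+\sigma_i-\sigma_{i-1}}{4(r+1)},\qquad i=1,\dots,r+1.$$

These numbers lie in $[0,1/2]$ and are nondecreasing in $i$. Their sum does not depend on $\sigma$.

The scenarios are the pairs $(\sigma,i)$ with $0\le i\le r+1$. The distribution $P_\sigma$ gives probability $1/2$ to $(\sigma,0)$ and $1/(2r+2)$ to each $(\sigma,i)$, $i\ge1$. Let $\mathcal P$ be the convex hull of the $P_\sigma$. The tested portfolio is a single asset, with return $1/2$ in $(\sigma,0)$ and $y_i(\sigma)$ in $(\sigma,i)$. For each $\sigma'\in\Sigma$ there is another asset, with return $1$ in $(\sigma,0)$ and $y_i(\sigma')$ in $(\sigma,i)$. If $\lambda_\tau$ is the weight of the tested asset, then $F_0=-(1-\lambda_\tau)/4$.

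Under $P=\sum_\sigma\pi_\sigma P_\sigma$, the portfolio with weights $\lambda_\sigma=\pi_\sigma$ has return $E_P(Y\mid i)$ for $i\ge1$ and exceeds $Y$ for $i=0$. It is feasible by Jensen's inequality. Hence $\varphi^*=-1/4$.

Suppose that $\boldsymbol\lambda$ is $\varepsilon$-adequate for $P_\sigma$, and put $b_k=\sum_{\sigma'}\lambda_{\sigma'}\sigma'_k$. Then $\lambda_\tau\le4\varepsilon$. If $\sigma_k=1$, the constraint at $\eta=y_k(\sigma)$ gives

$$\varepsilon\ge\frac1{2r+2}\sum_{i=1}^k\big(y_i(\sigma)-G(\boldsymbol\lambda,(\sigma,i))\big)=\frac{1-\lambda_\tau-b_k}{8(r+1)^2},$$

so $b_k\ge3/4$. Since $\sum_kb_k\le r/2$, at most $2r/3$ indices have $b_k\ge3/4$, and they must contain the support of $\sigma$. One portfolio therefore serves at most a fraction $(2/3)^{r/2}$ of $\Sigma$. Every $\varepsilon$-list has at least $(3/2)^{r/2}$ members, which gives the first term.

For the second term let $J\ge1$, and let both $\mathcal X$ and $\mathcal P$ be the set of distributions on $\{0,1\}^J$. Denote their mean vectors by $\bar{\mathbf x}$ and $\bar P$. Take

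$$G=Y=0,\qquad F_j=\bar P_j-\bar x_j,\qquad F_0=-\frac1J\sum_{j=1}^JF_j.$$

Then $\varphi^*=0$. If $\mathbf x$ is $\varepsilon$-adequate for $P$, the numbers $\varepsilon-F_j$, $j\ge1$, are nonnegative with sum at most $2\varepsilon J$. Thus $\mathbf x$ serves a set of means $\bar P\in[0,1]^J$ of volume at most $(2\varepsilon J)^J/J!\le(2e\varepsilon)^J$. This proves the lower bound in (2).

#### 2.1.1 Comment

In the first construction the tested portfolio can be improved by $1/4$ under every $P\in\mathcal P$, yet no other portfolio dominates it under all of them. Such a portfolio would have $b_k\ge1-\lambda_\tau$ for all $k$, whereas $\sum_kb_k=(1-\lambda_\tau)r/2$. Tests based on one dominating portfolio can thus miss a large and persistent inefficiency.

### 2.2 Interpolation of minimax decisions

Put

$$n=\lceil4\varepsilon^{-1/2}\rceil,\qquad\delta=n^{-2},\qquad\Gamma=n\log p+J\log n.$$

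Here $p=2$ throughout Sect. 2, while Sect. 3 will use $p=\log n$. We may assume $n\ge16$. Replace $F_0$ by $F_0-\varphi^*$. Then $|F_j|\le2$, and each $P$ admits a decision with $F_0,\dots,F_J\le0$ and $D\le0$.

We first reduce the number of thresholds, using the adaptive partitions of Birman and Solomyak (1967).

**Lemma 1** *There is a family of at most $2^{8n}$ grids $0=\eta_0<\dots<\eta_m=1$, each with $2\le m\le4n$ and spacings at least $\delta/2$, with the following property. For every $P$, one of the grids satisfies*

$$\max_{0\le\eta\le1}D(\eta,\mathbf x,P)\le\delta+\max_{0\le l\le m}D(\eta_l,\mathbf x,P)\qquad\text{for all }\mathbf x\in\mathcal X.$$

*Proof* Starting from $[0,1]$, bisect a dyadic interval $V$ whenever $|V|\,P(Y\in V)>\delta$. The intervals are half-open, except at $1$. At most $\min\{2^i,n^22^{-i}\}$ intervals of length $2^{-i}$ are bisected, hence fewer than $4n$ in total. The resulting binary tree is encoded by fewer than $8n$ bits, and its leaves have length at least $\delta/2$.

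On a leaf $V$, the chord of $\eta\mapsto E_P(\eta-Y)^+$ exceeds the function by at most $|V|P(Y\in V)\le\delta$. The first term of $D$ is convex in $\eta$ and lies below its chord. □

Fix one grid and write $F_{J+l}(\mathbf x,P)=D(\eta_l,\mathbf x,P)$ for $l=1,\dots,m$. Since $D(0,\mathbf x,P)=0$ and $16\delta\le\varepsilon$, it suffices to find $e^{C\Gamma}$ decisions among which, for every $P$, one satisfies

$$F_j(\mathbf x,P)\le15\delta,\qquad j=0,\dots,J+m.\tag{3}$$

The union of these sets over all grids is then the required list.

Let $M=J+m+1$, $|\mathbf u|=\sum_ju_j$ and $U=\{\mathbf u\in\mathbb R^M_+:|\mathbf u|\le7\}$. With $\theta_{\mathbf u}(y)=\sum_{l=1}^mu_{J+l}(\eta_l-y)^+$, the Lagrange function is

$$L(\mathbf x,\mathbf u,P)=\sum_{j=0}^{J+m}u_jF_j(\mathbf x,P)=\sum_{j=0}^Ju_jF_j(\mathbf x,P)+E_P\theta_{\mathbf u}(G(\mathbf x,\omega))-E_P\theta_{\mathbf u}(Y).\tag{4}$$

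Define an invertible linear map $T$ of $\mathbb R^M$ by

$$(T\mathbf u)_j=(J+1)u_j/\delta\quad(0\le j\le J),\qquad(T\mathbf u)_{J+l}=\theta_{\mathbf u}(\eta_{l-1})/\delta\quad(1\le l\le m).$$

We shall round $T\mathbf u$ at random. For $\mathbf v\in\mathbb R^M$ with fractional parts $f_j$, let $\kappa$ have independent coordinates $\kappa_j=\lfloor v_j\rfloor+b_j$, where $b_j$ is a Bernoulli variable with mean

$$q_j=\frac{f_j^p}{f_j^p+(1-f_j)^p}.$$

Write $w_k(\mathbf v)=\Pr(\kappa=k)$ for $k\in\mathbb Z^M$. This function is continuously differentiable and vanishes unless $\|k-\mathbf v\|_\infty<1$.

**Lemma 2** *For any real array $(a_k)$, any constant $a$ and any direction $\mathbf e$,*

$$\Big|\partial_{\mathbf e}\sum_kw_k(\mathbf v)a_k\Big|\le2p^2\,\|\mathbf e\|_2\,\|a_\kappa-a\|_{L^{p/(p-1)}}.\tag{5}$$

*Proof* Put $\xi_j=p(b_j-q_j)/(f_j(1-f_j))$, with $\xi_j=0$ if $f_j=0$. These variables are independent and centered, and the derivative equals $E[(a_\kappa-a)\sum_je_j\xi_j]$. Since

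$$E|b_j-q_j|^p\le q_j(1-q_j)\le\big(4f_j(1-f_j)\big)^p,$$

we have $\|\xi_j\|_{L^p}\le4p$. For $p\ge2$, independent centered variables satisfy $\|\sum X_j\|_{L^p}^2\le(p-1)\sum\|X_j\|_{L^p}^2$ (Rio 2009). Now apply Hölder's inequality and $4p\sqrt{p-1}\le2p^2$. □

Let $\mathcal Z$ be the set of $k\in\mathbb Z^M$ such that $\|k-T\mathbf u\|_\infty<1$ for some $\mathbf u\in U$. The first $J+1$ coordinates of $k$ are nonnegative integers with sum at most $(J+1)(7n^2+1)$, which leaves at most $(e(7n^2+2))^{J+1}$ possibilities.

For the other coordinates we use the theorem of Bronshtein (1976): convex functions on $[0,1]$ whose absolute values and Lipschitz constants are at most $7$ can be covered by $\exp(C\delta^{-1/2})$ uniform balls of radius $\delta$. Each ball accounts for at most $4^m$ integer vectors. Consequently

$$\#\mathcal Z\le e^{C\Gamma}.\tag{6}$$

For each $k\in\mathcal Z$ choose $\mathbf u^k\in U$ with $\|k-T\mathbf u^k\|_\infty<1$. The function $L(\cdot,\mathbf u^k,\cdot)$ is continuous and convex on the compact set $\mathcal X$, and concave on $\mathcal P$. By the minimax theorem (Fan 1953), $\min_{\mathbf x}\sup_PL=\sup_P\min_{\mathbf x}L\le0$. Let $\mathbf x^k$ attain the minimum on the left.

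If $\mathbf u\in U$ and $w_k(T\mathbf u)>0$, then $\|T\mathbf u-T\mathbf u^k\|_\infty<2$. Hence $|\theta_{\mathbf u}-\theta_{\mathbf u^k}|\le2\delta$ on $[0,1]$ and $\sum_{j\le J}|u_j-u^k_j|\le2\delta$. By (4),

$$L(\mathbf x^k,\mathbf u,P)\le8\delta\qquad\text{for all }P\in\mathcal P.\tag{7}$$

Our list will consist of decisions $\mathbf x(\mathbf u)=\sum_kw_k\mathbf x^k$, where $w_k=w_k(T\mathbf u)$ and $\mathbf u\in U$. For fixed $P$ put $\bar G_{\mathbf u}(\omega)=\sum_kw_kG(\mathbf x^k,\omega)$ and

$$g_j(\mathbf u)=\sum_kw_kF_j(\mathbf x^k,P)\quad(j\le J),\qquad g_{J+l}(\mathbf u)=E_P(\eta_l-\bar G_{\mathbf u})^+-E_P(\eta_l-Y)^+.$$

These functions are Lipschitz on $U$ and bounded by $2$ in absolute value. Convexity of $F_j$ and concavity of $G$ give

$$F_j(\mathbf x(\mathbf u),P)\le g_j(\mathbf u),\qquad j=0,\dots,J+m.\tag{8}$$

The *gain from diversification* in scenario $\omega$ is

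$$\gamma_{\mathbf u}(\omega)=\sum_kw_k\theta_{\mathbf u}(G(\mathbf x^k,\omega))-\theta_{\mathbf u}(\bar G_{\mathbf u}(\omega))\ge0.$$

Averaging (7) over $k$ yields

$$\sum_ju_jg_j(\mathbf u)+E_P\gamma_{\mathbf u}\le8\delta.\tag{9}$$

### 2.3 Upper bound

A small gain forces the outcomes $G(\mathbf x^k,\omega)$ to be close to each other, except where $\theta_{\mathbf u}$ is nearly affine. We first quantify this exception.

Given $\mathbf u\in U$, let $y_1<\dots<y_d$ be the points $\eta_l$ with $u_{J+l}>0$. We call them *kinks* and denote their multipliers by $\hat u_1,\dots,\hat u_d$. Put $y_0=0$, $B_i=[y_{i-1},y_i]$ and $\ell_i=y_i-y_{i-1}$. The function

$$\theta^{(i)}(y)=\sum_{l<i}\hat u_l(y_l-y)^++\sum_{l\ge i}\hat u_l(y-y_l)^+$$

vanishes on $B_i$ and differs from $\theta_{\mathbf u}$ by an affine function. Define

$$R_i=\max_{0\le y\le1}\frac{\operatorname{dist}(y,B_i)}{\sqrt{1+\theta^{(i)}(y)/\delta}},\qquad\chi(s)=\max\{1,s^{-2/3}\}.$$

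**Lemma 3** *We have*

$$\prod_{i=1}^d\max\{1,nR_i\}\le e^{18n}\prod_{i=1}^d\chi(n\hat u_i).$$

*Proof* Write $\hat u(V)$ for the sum of the multipliers of the kinks in $V$. Fix $s\ge1$ and suppose that $nR_i>s$. Then some $y\in[0,1]$, at distance $a>s/n$ from $B_i$, satisfies $\theta^{(i)}(y)<a^2/s^2$. The endpoint of $B_i$ nearest to $y$ is a kink. Let $V_i$ be the closed interval of length $a/2$ running from that endpoint towards $y$. Since $\theta^{(i)}(y)\ge(a/2)\hat u(V_i)$, we get

$$|V_i|\ge\frac s{2n},\qquad\hat u(V_i)\le\frac{4|V_i|}{s^2}.$$

Let $W\subset[0,1]$ be the union of these intervals. It has at most $2n/s$ components. A minimal subfamily covering $W$ covers each point at most twice, so $\hat u(W)\le8/s^2$. In particular, at most $8ns^{-1/2}$ kinks in $W$ have $n\hat u_l>s^{-3/2}$.

Every $B_i$ with $nR_i>s$ has an endpoint which is a kink in $W$. Moreover, $k$ consecutive kinks are endpoints of at most $k+1$ of the intervals $B_i$. Therefore

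$$\#\{i:nR_i>s\}\le\#\{l:n\hat u_l\le s^{-3/2}\}+8ns^{-1/2}+2n/s.$$

Integration over $[1,\infty)$ with respect to $ds/s$ gives the logarithm of the asserted inequality. □

The exponent $2/3$ is less than one, so this singularity can be built into a probability density. Put $n_j=J+1$ for $j\le J$ and $n_j=n$ for $j>J$. Let $\nu$ be the distribution on $\mathbb R_+^M$ with independent coordinates in which $u_j=0$ with probability $1/2$, and otherwise $n_ju_j$ has density proportional to $s^{-2/3}e^{-s}$.

On the face of vectors with support $I$, the measure $\nu$ has a density $f_I$ with respect to Lebesgue measure on $\mathbb R^I$. Since $\chi(s)\le s^{-2/3}e^s$ and $\sum_jn_ju_j\le7(n+J+1)$ on $U$,

$$f_I(\mathbf u)\ge e^{-C\Gamma}\prod_{j\in I}n_j\chi(n_ju_j)\qquad\text{for }\mathbf u\in U\text{ with support }I.\tag{10}$$

**Lemma 4** *For every $P\in\mathcal P$,*

$$\nu\{\mathbf u\in U:g_j(\mathbf u)\le9\delta\text{ for all }j\}\ge e^{-C\Gamma}.$$

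*Proof* *Step 1: a family of equilibria.* Put $\zeta(\mathbf u)=4-|\mathbf u|$. For $\mathbf z\in[1,2]^M$ define $H_j(\mathbf u)=g_j(\mathbf u)-9\delta+z_j\zeta(\mathbf u)$. Apply Brouwer's theorem to the projection of $\mathbf u+H(\mathbf u)$ onto $U$. It gives $\mathbf u\in U$ with $H(\mathbf u)'(\tilde{\mathbf u}-\mathbf u)\le0$ for all $\tilde{\mathbf u}\in U$.

If $|\mathbf u|=7$, all $H_j(\mathbf u)$ are negative and $\tilde{\mathbf u}=0$ gives a contradiction. Hence $|\mathbf u|<7$, and

$$g_j(\mathbf u)+z_j\zeta(\mathbf u)\le9\delta\quad\text{for all }j,\text{ with equality if }u_j>0.\tag{11}$$

Every solution $\mathbf u\in U$ of (11) has $\zeta(\mathbf u)\le3$, that is, $|\mathbf u|\ge1$. Substitution in (9) gives

$$\zeta(\mathbf u)\,\mathbf z'\mathbf u\ge(9|\mathbf u|-8)\delta+E_P\gamma_{\mathbf u}.$$

As $0<\mathbf z'\mathbf u\le14$, it follows that

$$\delta+E_P\gamma_{\mathbf u}\le14\,\zeta(\mathbf u).\tag{12}$$

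In particular $\zeta(\mathbf u)>0$, and so $g_j(\mathbf u)\le9\delta$ for all $j$.

For nonempty $I$, let $A_I$ be the set of $\mathbf u\in U$ with support $I$ which solve (11) for some $\mathbf z\in[1,2]^M$. It is the intersection of a compact set with a face. Consider the locally Lipschitz map

$$\Phi_I(\mathbf u)=\Big(\frac{9\delta-g_j(\mathbf u)}{\zeta(\mathbf u)}\Big)_{j\in I}\qquad\text{on }\{\mathbf u\in(0,\infty)^I:|\mathbf u|<4\}.$$

Every $\mathbf z\in[1,2]^M$ satisfies $(z_j)_{j\in I}\in\Phi_I(A_I)$ for some $I$. The area formula (Evans and Gariepy 1992) therefore gives

$$1\le\sum_I\operatorname{vol}\Phi_I(A_I)\le\sum_I\int_{A_I}|\det\nabla\Phi_I|\,d\mathbf u.\tag{13}$$

We shall show that $|\det\nabla\Phi_I|\le e^{C\Gamma}f_I$ at every point $\mathbf u\in A_I$ at which $\Phi_I$ is differentiable. By (13), this proves the lemma.

*Step 2: reduction to row norms.* Give $\mathbb R^I$ the Euclidean norm $\|T\mathbf e\|_2$ and measure rows in the dual norm. By Hadamard's inequality, a determinant is at most the product of its row norms times $V_I$, the volume spanned by the columns of $T$ indexed by $I$.

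To estimate $V_I$, put

$$\psi_i(y)=(y_i-y)^+-(y_{i-1}-y)^+,\qquad h_i=\frac{\psi_i}{\ell_i}-\frac{\psi_{i-1}}{\ell_{i-1}},$$

where the second term of $h_1$ is omitted. On $[0,1]$, the systems $((y_i-y)^+)_i$, $(\psi_i)_i$ and $(\ell_ih_i)_i$ are related by triangular transformations with unit diagonal.

The $h_i$ are nonnegative with sum at most one. Thus the vectors $\mathbf h_i=(h_i(\eta_l))_{0\le l<m}$ satisfy $\sum_i\|\mathbf h_i\|_2^2\le m$, and $\prod_i\|\mathbf h_i\|_2\le e^{m/2}$. Also $\prod_in\ell_i\le e^n$. Hence

$$V_I\le\prod_{j\in I,\ j\le J}\frac{J+1}\delta\ \prod_{i=1}^d\frac{\ell_i\|\mathbf h_i\|_2}\delta\le e^{C\Gamma}\prod_{j\in I}n_j.\tag{14}$$

The rows of $-\nabla\Phi_I$ are $(\nabla g_j+z_j\nabla\zeta)/\zeta$. We have

$$|\mathbf u|=\frac\delta{J+1}\sum_{j\le J}(T\mathbf u)_j+\frac\delta{\eta_1}\big((T\mathbf u)_{J+1}-(T\mathbf u)_{J+2}\big)$$

and $\eta_1\ge\delta/2$, so $\nabla\zeta$ has norm at most $3$. By (12), $1/\zeta\le14n^2$.

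Suppose that, after a triangular transformation with unit diagonal, the rows have the form $\mathbf a_j+c_j\nabla\zeta/\zeta$. Suppose further that $|c_j|\le5n^2$ and that $\mathbf a_j$ has norm at most $\beta_j$, where $\beta_j\ge1$. In the multilinear expansion of the determinant, the terms containing $\nabla\zeta$ twice vanish. Thus

$$|\det\nabla\Phi_I|\le(1+210Mn^4)\,V_I\prod_{j\in I}\beta_j.\tag{15}$$

We leave the rows with $j\le J$ unchanged. For them Lemma 2 allows $\beta_j=56p^2n^2$, and the product of these factors is at most $e^{C\Gamma}$.

*Step 3: the dominance rows.* Replace the rows belonging to the kinks by their successive differences. Then $|c_i|\le2$ and $\mathbf a_i=\nabla E_P\psi_i(\bar G_{\mathbf u})/\zeta$. The function $\psi_i$ is 1-Lipschitz and locally constant outside $B_i$. Fatou's lemma, applied to the uniformly bounded difference quotients, gives

$$|\partial_{\mathbf e}E_P\psi_i(\bar G_{\mathbf u})|\le E_P\big[1_{\{\bar G_{\mathbf u}\in B_i\}}|\partial_{\mathbf e}\bar G_{\mathbf u}|\big].$$

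If $\bar G_{\mathbf u}(\omega)\in B_i$, then $\gamma_{\mathbf u}(\omega)=\sum_kw_k\theta^{(i)}(G(\mathbf x^k,\omega))$. By the definition of $R_i$,

$$\|G(\mathbf x^\kappa,\omega)-y_i\|_{L^2}\le\ell_i+R_i\sqrt{1+\gamma_{\mathbf u}(\omega)/\delta}\le(\ell_i+R_i)\big(1+\gamma_{\mathbf u}(\omega)/\delta\big),$$

where the norm refers to the random index $\kappa$. Put

$$\alpha_i=\frac n\zeta E_P\big[1_{\{\bar G_{\mathbf u}\in B_i\}}(\delta+\gamma_{\mathbf u})\big].$$

Each point lies in at most two intervals $B_i$, so (12) gives $\sum_i\alpha_i\le28n$. By Lemma 2 with $p=2$, the norm of $\mathbf a_i$ is at most

$$8(n\ell_i+nR_i)\alpha_i\le\beta_i:=8(1+n\ell_i)(1+\alpha_i)\max\{1,nR_i\}.$$

Lemma 3 and the inequality $1+s\le e^s$ now yield

$$\prod_{i=1}^d\beta_i\le8^de^{47n}\prod_{i=1}^d\chi(n\hat u_i).\tag{16}$$

Combining (14)–(16) with (10), we obtain $|\det\nabla\Phi_I|\le e^{C\Gamma}f_I$. □

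Lemma 4 shows that a random list works for any one distribution. It remains to make it work for all of them at once.

*Proof of the upper bound in Theorem 1* Write $g^P_j$ to indicate the distribution. The vectors $w(T\mathbf u)$ lie in the unit $\ell_1$-ball of $\mathbb R^{\mathcal Z}$. Hence there is a set $\mathcal N\subset U$ with at most $(3/\delta)^{\#\mathcal Z}$ points such that each $\mathbf u\in U$ has a companion $\tilde{\mathbf u}\in\mathcal N$ with $\|w(T\mathbf u)-w(T\tilde{\mathbf u})\|_1\le\delta$. Then $|g_j^P(\mathbf u)-g_j^P(\tilde{\mathbf u})|\le2\delta$ for all $j$ and $P$.

Let $S$ be the least integer exceeding $2\delta^{-2}\log(2m\,\#\mathcal N)$. By (6), $S\le e^{C\Gamma}$. For $j>J$, the number $g^P_j(\mathbf u)$ is the expectation of a function with values in $[-1,1]$. By Hoeffding's inequality, each $P$ admits scenarios $\omega^1,\dots,\omega^S$ whose sample averages reproduce all these numbers, for $\mathbf u\in\mathcal N$, within $\delta$. Fix such scenarios and define the *record* of $P$ as the array

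$$G(\mathbf x^k,\omega^s),\quad Y(\omega^s),\quad F_j(\mathbf x^k,P)\qquad(k\in\mathcal Z,\ s\le S,\ j\le J),$$

rounded down to multiples of $\delta$. The number $\mathcal R$ of possible records satisfies $\log\mathcal R\le e^{C\Gamma}$. If $P$ and $P'$ have the same record, then $|g_j^P-g_j^{P'}|\le4\delta$ on $\mathcal N$.

Choose one representative distribution for each record that occurs. Draw $N_0$ independent points from $\nu$ and discard those outside $U$. The probability that they miss the set in Lemma 4 for some representative is at most $\mathcal R\exp(-N_0e^{-C\Gamma})$. This is less than one for some $N_0\le e^{C'\Gamma}$, with $C'$ absolute.

Fix a successful draw and replace its points by their companions. For every $P\in\mathcal P$, one of the companions satisfies

$$g_j^P(\tilde{\mathbf u})\le9\delta+2\delta+4\delta\qquad\text{for all }j.$$

By (8), the decisions $\mathbf x(\tilde{\mathbf u})$ have property (3). Since $\Gamma\le C(\varepsilon^{-1/2}+J\log(1/\varepsilon))$, the proof is complete. □

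#### 2.3.1 Comment

The constant $\varphi^*$ in Definition 1 may be replaced by any convex function $b:\mathcal P\to[-1,1]$ with $b\ge\varphi$. To see this, apply the theorem to $(F_0-b)/2$ with tolerance $\varepsilon/2$. In particular, every bounded affine upper contamination bound is realized up to $\varepsilon$ by a list whose size does not depend on the number of stress distributions.

One cannot put $\varphi(P)$ itself in place of $\varphi^*$. Suppose that under $P_i$ asset $i$ returns $1$ and all other assets return $0$. With $Y=0$, maximizing the mean up to $\varepsilon<1/2$ for each $P_i$ takes $N$ portfolios. The same data with $Y=1$ and $\mathcal P=\{P_1,\dots,P_N\}$ show that convexity of $\mathcal P$ is needed.

### 2.4 One list for all benchmarks

Call a distribution $\mu$ on $[0,1]$ *attainable* if, for every $P\in\mathcal P$, the outcome of some decision weakly dominates $\mu$. These are the targets which can be guaranteed by a decision maker who learns $P$ exactly.

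**Corollary 1** *Let $\mathcal X$, $\mathcal P$ and $G$ satisfy the standing assumptions, and let $0<\varepsilon\le\varepsilon_0$. There is a set of at most $\exp(C\varepsilon^{-1/2})$ decisions which contains, for every attainable $\mu$ and every $P\in\mathcal P$, a decision $\mathbf x$ with*

$$E_P(\eta-G(\mathbf x,\omega))^+\le\int(\eta-y)^+\,\mu(dy)+\varepsilon\qquad\text{for all }\eta\in[0,1].$$

*Proof* By Bronshtein's theorem, the functions $\eta\mapsto\int(\eta-y)^+\mu(dy)$ are covered by $\exp(C\varepsilon^{-1/2})$ uniform balls of radius $\varepsilon/4$. Choose an attainable distribution from each ball that contains one, and realize it as an independent benchmark $Y$. Apply Theorem 1 with $J=0$, $F_0=0$ and tolerance $\varepsilon/2$, and take the union of the lists. □

## 3 Randomized decisions

We now remove the gain from diversification. There are $N$ actions with measurable outcomes $G_a(\omega)\in[0,1]$. A decision is a probability vector $\mathbf x$, according to which one action is drawn independently of $\omega$. In (1), $\mathcal X$ is then the simplex and

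$$D(\eta,\mathbf x,P)=\sum_{a=1}^Nx_aE_P(\eta-G_a)^+-E_P(\eta-Y)^+.$$

The other standing assumptions are kept. Let $K_{\mathrm{lot}}(J,\varepsilon)$ be the counterpart of $K(J,\varepsilon)$ for these programs.

**Theorem 2** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $J\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\le\frac{\log K_{\mathrm{lot}}(J,\varepsilon)}{\varepsilon^{-1/2}\log\log(1/\varepsilon)+J\log(1/\varepsilon)}\le C.$$

### 3.1 Lower bound

The second construction of Sect. 2.1 is also a lottery program, and it gives the term $J\log(1/\varepsilon)$. For the other term take $J=0$, $F_0=0$ and

$$r=\lfloor\varepsilon^{-1/2}/32\rfloor-1,\qquad\Delta=\frac1{2r+2},\qquad\beta=\tfrac14\log r.$$

We assume that $\varepsilon$ is small enough for $\beta\ge4$.

We first make dominance force approximate equality. Let $L_0,L_{1/2},L_1$ be the quadratic Lagrange polynomials for the nodes $0,\frac12,1$. Their absolute values on $[0,1]$ are at most one. For a probability vector $\mathbf s\in\mathbb R^r$, let $\mu_{\mathbf s}$ have

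- mass $s_i/4$ at $i\Delta$, for $i=1,\dots,r$;
- mass $\frac13-\frac14\sum_is_iL_b(i\Delta)$ at $b\in\{0,\frac12,1\}$.

This is a probability distribution, affine in $\mathbf s$, whose first two moments do not depend on $\mathbf s$. Let $\mathbf s^0$ be the uniform vector and put $f(\eta)=\int(\eta-y)^+\,(\mu_{\mathbf s}-\mu_{\mathbf s^0})(dy)$.

The function $f$ is affine between consecutive multiples of $\Delta$. Equality of the moments gives $f(0)=f(1)=\int_0^1f=0$, so its values at these multiples sum to zero. If $f\le\varepsilon$, their absolute values sum to at most $2\varepsilon/\Delta$. The second difference of $f$ at $i\Delta$ is $\Delta(s_i-1/r)/4$. Therefore

$$f\le\varepsilon\quad\Longrightarrow\quad\|\mathbf s-\mathbf s^0\|_1\le32\varepsilon/\Delta^2\le1/8.\tag{17}$$

The actions are the subsets $A\subset\{1,\dots,r\}$. For $\mathbf h\in[0,\beta]^r$ put

$$s_i(A,\mathbf h)=\frac{e^{h_i+\beta1_A(i)}}{Z_A(\mathbf h)},\qquad Z_A(\mathbf h)=\sum_{l=1}^re^{h_l+\beta1_A(l)}.$$

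Under $P_{\mathbf h}$, the outcomes $G_A$ and $Y$ are independent, with distributions $\mu_{\mathbf s(A,\mathbf h)}$ and $\mu_{\mathbf s^0}$. Let $\mathcal P$ be the convex hull of the $P_{\mathbf h}$.

To check feasibility, let $\sum_i\xi_i=0$ and $A=\{i:\xi_i>0\}$. The numerator of $s_i(A,\mathbf h)$ is at least $e^\beta$ on $A$ and at most $e^\beta$ outside $A$. Hence $\boldsymbol\xi'\mathbf s(A,\mathbf h)\ge0=\boldsymbol\xi'\mathbf s^0$ for all $\mathbf h$, and this persists after averaging over $\mathbf h$. By separation, $\mathbf s^0$ lies in the convex hull of the averaged vectors. So for every $P\in\mathcal P$ some lottery has exactly the distribution of $Y$.

Now fix a lottery $\mathbf x$, and let $\mathcal H$ be the set of $\mathbf h$ such that $\mathbf x$ is $\varepsilon$-adequate for $P_{\mathbf h}$. Under $P_{\mathbf h}$ its outcome has distribution $\mu_{\mathbf s}$, where

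$$s_i=e^{h_i}c_i(\mathbf h),\qquad c_i(\mathbf h)=\sum_Ax_A\frac{e^{\beta1_A(i)}}{Z_A(\mathbf h)}.$$

By (17), if $\mathbf h\in\mathcal H$ then $rs_i\in[\frac12,\frac32]$ for all but at most $r/4$ indices.

Draw $k=\lceil32\sqrt r\rceil$ independent actions $A_1,\dots,A_k$ from $\mathbf x$, and let $\hat c_i(\mathbf h)$ be the sample average corresponding to $c_i(\mathbf h)$. Since $Z_\emptyset\le Z_A\le e^\beta Z_\emptyset$, the possible values of a term differ by a factor of at most $e^{2\beta}=\sqrt r$. Its variance is therefore at most $\sqrt r\,c_i^2$. Chebyshev's inequality gives

$$\Pr\big(|\hat c_i-c_i|>c_i/2\big)\le1/8.$$

By Markov's inequality, with probability at least $1/2$ this event occurs for at most $r/4$ indices. By Fubini's theorem, we can fix the sample so that this holds on a subset $\mathcal H'\subset\mathcal H$ of at least half the volume. For each $\mathbf h\in\mathcal H'$,

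$$\tfrac14\le re^{h_i}\hat c_i(\mathbf h)\le\tfrac94\qquad\text{for at least }r/2\text{ indices }i.\tag{18}$$

The vector $(\lfloor\log Z_{A_l}(\mathbf h)\rfloor)_{l\le k}$ takes at most $(2\beta+2)^k$ values, and it determines each $\hat c_i$ within a factor $e$. Given this vector and the set of indices in (18), each of the corresponding coordinates $h_i$ lies in a fixed interval of length $1+\log9<4$. Thus

$$\frac{\operatorname{vol}\mathcal H}{\beta^r}\le2\,(2\beta+2)^k\,2^r\Big(\frac4\beta\Big)^{r/2}\le\exp\Big(-\frac r2\log\log r+Cr\Big).$$

The sets $\mathcal H$ belonging to the members of an $\varepsilon$-list cover $[0,\beta]^r$. This proves the lower bound.

### 3.2 Upper bound

Follow Sects. 2.2 and 2.3 with $p=\log n$, so that $\Gamma=n\log\log n+J\log n$. Expectations of the outcome now include the draw of the action. Define $g_j(\mathbf u)=\sum_kw_kF_j(\mathbf x^k,P)$ for all $j$, and put $\gamma_{\mathbf u}=0$. Relations (6)–(15) hold with the same proofs. Only Step 3 of Lemma 4 must be replaced.

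Let $a_{ik}$ be the expectation of $h_i$ at the outcome of the lottery $\mathbf x^k$, and put $\bar a_i=\sum_kw_ka_{ik}$. Then $0\le a_{ik}\le1$ and $\sum_i\bar a_i\le1$. Transform the dominance rows as in the passage from $((y_i-y)^+)_i$ to $(\ell_ih_i)_i$. All $\ell_i$ lie in $[\delta/2,1]$, so the new rows have

$$|c_i|\le2+4n^2\le5n^2,\qquad\mathbf a_i=\frac{\ell_i}\zeta\nabla\sum_kw_ka_{ik}.$$

Since $n^{1/p}=e$,

$$\|a_{i\kappa}\|_{L^{p/(p-1)}}\le\bar a_i^{\,1-1/p}\le e\,(\bar a_i+1/n).$$

By Lemma 2 and $1/\zeta\le14n^2$, we may take

$$\beta_i=28e\,p^2(1+n\ell_i)(1+n\bar a_i).$$

The product of these numbers is at most $(28ep^2)^{4n}e^{2n}\le e^{C\Gamma}$. This replaces (16), and Lemma 4 follows.

In the last part of the proof, let the record of $P$ consist of the rounded numbers $F_j(\mathbf x^k,P)$ for $k\in\mathcal Z$ and $j\le J+m$. Equal records give functions $g_j$ which differ by at most $\delta$, and the logarithm of the number of records is at most $e^{C\Gamma}$. The same random choice produces an $\varepsilon$-list of size at most $e^{C\Gamma}$. Theorem 2 is proved. □

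#### 3.2.1 Comment

If the actions of Sect. 3.1 are made divisible assets, the program stays feasible by Jensen's inequality, and Theorem 1 applies. For the same outcomes and the same set $\mathcal P$, portfolios then need $O(\varepsilon^{-1/2})$ bits of information about $P$, whereas lotteries need order $\varepsilon^{-1/2}\log\log(1/\varepsilon)$.

## 4 Conclusions

When the feasible set depends on the distribution, a single robust decision may be poor or may not exist. For bounded convex programs of the form (1), concave in the distribution and feasible on a convex ambiguity set, a finite list recovers the worst-case optimal value up to a tolerance $\varepsilon$ in the objective and the constraints. We determined the logarithm of its worst-case size up to absolute constants, both for concave outcomes and for lotteries. In particular, a gain over a benchmark portfolio which is available under every distribution can be exhibited, to this tolerance, by a number of portfolios independent of the numbers of assets and scenarios. The results concern the size of the lists. The constants are not optimized, and no efficient construction is claimed.
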